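# The Sharp Rank Threshold of the Smallest Moment Relaxation for Random Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random components the smallest semidefinite program (SDP) in the moment hierarchy of Tang and Shah can resolve. Consider a symmetric third-order tensor on $\mathbb R^n$ with $r$ independent, uniformly distributed unit components, and let $n\to\infty$. We identify a constant $\alpha_\star\in(0.97,1.04)$ at which the SDP undergoes a phase transition. If $r\le(\alpha_\star-\epsilon)n^{3/2}$, then with high probability the true moments are its unique solution, whatever the positive weights. If $r\ge(\alpha_\star+\epsilon)n^{3/2}$, then with high probability they are not a solution for any positive weights. For equal weights and $r=\lfloor\alpha n^{3/2}\rfloor$, the ratio of the SDP value to the tensor nuclear norm converges to $\min(1,\sqrt{\alpha_\star/\alpha})$. The constant is given by an explicit convex program in two free semicircular variables.

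## 1. Introduction

A symmetric tensor $A=\sum_{p=1}^r\lambda_px_p^{\otimes3}$ lists the third moments of a measure on the unit sphere. Tang & Shah (2015) proposed to decompose $A$ by minimizing the mass of such a measure, and relaxed this problem to a hierarchy of SDPs. They proved that the smallest SDP is exact when the components are nearly orthonormal, which forces $r\le n$. Their experiments showed exactness well past $r=n$, followed by an abrupt transition to failure.

The location of this transition measures what the method can do, since the higher SDPs are far more expensive. In this work we locate it, including the leading constant, for independent uniform components in high dimension.

We make three contributions. First, we prove exact and unique recovery of the moments for $r\le(\alpha_\star-\epsilon)n^{3/2}$, with no condition on the positive weights. Second, we prove failure for $r\ge(\alpha_\star+\epsilon)n^{3/2}$. Third, for equal weights we compute the limiting value of the SDP on both sides of the transition. Above it, the SDP underestimates the nuclear norm by a constant factor, although the true decomposition still attains that norm to first order.

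## 2. Connections to Prior Art

The closest result is due to Kivva & Potechin (2020). For random *asymmetric* components, they show that a degree-four sum-of-squares (SOS) program is exact when $r\le n^{3/2}/\mathrm{polylog}(n)$, and they leave the symmetric case open. We treat the symmetric case, remove the logarithms, and prove a converse with the same constant. Nie (2017) studies convergence of the hierarchy, and Li et al. (2016) study the unrelaxed program. Barak & Moitra (2016) and Potechin & Steurer (2017) use the relaxed norms for completion.

Other SOS algorithms approximately decompose random symmetric tensors of rank $n^{3/2}/\mathrm{polylog}(n)$ (Ge & Ma, 2015; Ma et al., 2016). Wein (2023) gives low-degree evidence of hardness for $r\gg n^{3/2}$. A recent preprint (arXiv:2612.07768) uses SOS polynomial maximization to go beyond the spectral threshold. Our converse concerns one SDP and is not a hardness result for all algorithms.

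Sharp constants are now known for two other random SDPs: the Lovász theta function (Potechin & Xu, 2026) and ellipsoid fitting (de la Cerda et al., 2026; Koehler & Sohn, 2026; Misiakiewicz & Wen, 2026). From the first two of these papers we take the idea of treating graph matrices as free semicircular variables and iteratively correcting a positive function of them. Two additional difficulties arise here. One diagram, the four-cycle, behaves differently from all others and changes the constant. The certificate must also vanish exactly at about $n^{3/2}$ points on which it depends.

Our basic norm estimate is of a known type (Haagerup & Pisier, 1993; Ahn et al., 2016; Bandeira et al., 2025). We derive it with creation and annihilation operators, a method developed for matrix concentration by Bandeira et al. (2026). Lemma 5 is a variant of the intersection trade-off of Barak et al. (2019), and the recursion in Lemma 8 is modelled on Bolthausen (2014). Passing from a cubic to a quartic certificate by completing a square is standard in the SOS papers above.

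## 3. Model and Algorithm

### 3.1. Model for tensor decomposition

Let $x_1,\dots,x_r$ be independent and uniform on $\mathbb S^{n-1}$. Put $\mu^\star=\sum_p\lambda_p\delta_{x_p}$ and $A=\sum_p\lambda_px_p^{\otimes3}$. The nuclear norm $\|A\|_*$ is the value of

$$\min_{\mu\ge0}\ \mu(\mathbb S^{n-1})\quad\text{subject to}\quad\int x^{\otimes3}d\mu=A.\tag{1}$$

We view third-order tensors as $n\times n^2$ matrices and fourth-order tensors as $n^2\times n^2$ matrices. The map $\operatorname{Sym}$ averages over all permutations of the indices, and $I_{\rm sym}$ is the projector of $\mathbb R^n\otimes\mathbb R^n$ onto the symmetric matrices. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 3.2. Moment relaxation

The smallest relaxation optimizes over linear functionals $L$ on polynomials of degree at most four:

$$\begin{aligned}\min\ L(1)\quad\text{subject to}\quad&L(x^{\otimes3})=A,\\ &L(u^2)\ge0,\quad L\big((\|x\|^2-1)u\big)=0\quad(\deg u\le2).\end{aligned}\tag{2}$$

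Its value $\|A\|_{2,*}$ is a norm and is at most $\|A\|_*$. Equivalently, one chooses a fully symmetric tensor $y_4=L(x^{\otimes4})$, with partial trace $y_2$, and minimizes $\operatorname{tr}y_2$ subject to

$$\begin{bmatrix}y_2&A\\A^T&y_4\end{bmatrix}\succeq0.\tag{3}$$

### 3.3. The limit program

For a real inner product space $\mathcal H$, let $\mathcal A(\mathcal H)=\bigoplus_{k\ge0}\mathcal H^{\otimes k}$, with finite sums and the tensor inner product. Give it the associative product determined by $X\cdot1=X$ and

$$X\cdot(X_1\otimes\cdots\otimes X_k)=X\otimes X_1\otimes\cdots\otimes X_k+\langle X,X_1\rangle\,X_2\otimes\cdots\otimes X_k.\tag{4}$$

The involution $*$ reverses tensors. This is the algebra of polynomials in free semicircular variables (Nica & Speicher, 2006).

Take $\mathcal H=\mathbb R^2$ with orthonormal basis $w,s$. Let $\mathcal C$ be the closure of the sums of squares $\sum\psi^*\psi$ in the Hilbert completion. It consists of the positive $L^2$ elements with real coefficients. We use the standard fact that this cone is self-dual in the space of self-adjoint elements (Takesaki, 2003, Ch. IX).

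Write a self-adjoint $z$ as $z_0+z_ww+z_ss+z'$, where $z'$ is the part of degree at least two, and let $z_{ww}=\langle z,w\otimes w\rangle$. Define

$$N_+(z)^2=2\|z'\|^2-\tfrac32z_{ww}^2,\qquad N_-(z)^2=\tfrac12\|z'\|^2+\tfrac32z_{ww}^2 .$$

These are mutually dual norms of $z'$. The threshold is defined by

$$\frac1{\alpha_\star}=\sup\{z_w:\ z\in\mathcal C,\ z_0=1,\ z_s\ge N_+(z)\}.\tag{5}$$

## 4. Main Results

We begin with a deterministic criterion. Let $\Pi$ project $\mathbb R^n\otimes\mathbb R^n$ onto the span of the identity matrix and the $x_p\otimes x_p$, and let $\Pi^\perp=I-\Pi$. Let $\mathcal G$ be the span of all $\operatorname{Sym}(x_p^{\otimes3}\otimes u)$. Its complement $\mathcal G^\perp$ among fully symmetric tensors consists of the quartic forms whose gradient vanishes at every $x_p$. It contains $\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)$ for every matrix $Y$.

**Proposition 1.** *Suppose that:*

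1. *the $x_p\otimes x_p$ are linearly independent, and $x_p\otimes v+v\otimes x_p\notin\operatorname{range}\Pi$ for every $p$ and every nonzero $v\perp x_p$;*
2. *every element of $\mathcal G^\perp$ has the form $\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)$;*
3. *there are a symmetric third-order tensor $Q$ with $Q(x_p\otimes x_p)=x_p$ for all $p$, and a matrix $M\succeq\epsilon\,\Pi^\perp I_{\rm sym}$ with $\epsilon>0$, such that*
$$\|x\|^4-\|Q(x\otimes x)\|^2=(x\otimes x)^TM(x\otimes x).$$

*Then, for all weights $\lambda_p\ge0$, the measure $\mu^\star$ is the unique solution of (1), and its moments are the unique solution of (2).*

Our main theorem follows.

**Theorem 1.** *Let the $x_p$ be independent and uniform on $\mathbb S^{n-1}$, and fix $\alpha>0$.*

1. *If $\alpha<\alpha_\star$ and $r\le\alpha n^{3/2}$, then w.h.p., simultaneously for all positive weights, $\mu^\star$ is the unique solution of (1) and its moments are the unique solution of (2).*
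2. *If $\alpha>\alpha_\star$ and $r\ge\alpha n^{3/2}$, then w.h.p., simultaneously for all positive weights, $\|A\|_{2,*}<\sum_p\lambda_p$.*

In the first case the SDP returns $\sum_p\lambda_px_p^{\otimes4}$. The components can then be extracted by the algorithm of De Lathauwer et al. (2007), which handles a constant times $n^2$ generic components (Johnston et al., 2023).

The theorem is asymptotic. For $n<30$ the quantity $n^{3/2}$ is at least the dimension-count bound $(n+1)(n+2)/6$, so the theorem does not predict the boundary seen in small experiments.

The next result quantifies the failure.

**Theorem 2.** *In the same model, let $r=\lfloor\alpha n^{3/2}\rfloor$ with $\alpha>0$ fixed, and let all $\lambda_p=1$. Then, in probability,*

$$\frac{\|A\|_{2,*}}r\to\min\Big(1,\sqrt{\alpha_\star/\alpha}\Big),\qquad\frac{\|A\|_*}r\to1.$$

The proofs are in the supplementary material. Their common step turns feasible points of (5), and of its dual, into positive $n^2\times n^2$ matrices with the required index symmetries. Two correction procedures then make the dual certificate exact.

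## 5. Numerical Evaluation of the Threshold

Explicit test points bound $\alpha_\star$ on both sides. Suppose $k\in\mathcal C$ has $k_w<0$ and $k_s\ge N_-(k)$. Replace $s$ by $-s$ in $k$ and pair the result with a feasible $z$. This gives

$$0\le k_0+k_wz_w-k_sz_s+N_-(k)N_+(z)\le k_0+k_wz_w,$$

so $1/\alpha_\star\le k_0/|k_w|$.

Let $g=\pm\sqrt u\,w+\sqrt{1-u}\,s$, and expand $(g-t)_+=\sum_jc_jg^{\otimes j}\in\mathcal C$. Here $g^{\otimes j}$ is the $j$th orthonormal polynomial of the semicircle law, evaluated at $g$. With $t=2\cos\theta$ and $b=(\theta-\sin\theta\cos\theta)/\pi$, integration gives

$$c_0=\frac{4\sin^3\theta}{3\pi}-tb,\quad c_1=b-\frac{t\sin^3\theta}{3\pi},\quad c_2=\frac{4\sin^5\theta}{5\pi},\quad\sum_jc_j^2=c_1-tc_0 .$$

The coefficients of $w$, $s$ and $w\otimes w$ are $\pm c_1\sqrt u$, $c_1\sqrt{1-u}$ and $c_2u$.

| Point | Sign | $t$ | $u$ | $c_0$ | $c_1$ | $c_2$ | $\sum_{j\ge2}c_j^2$ |
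|---|---|---|---|---|---|---|---|
| $z$ | $+$ | $-1/4$ | 0.79 | 0.55935 | 0.60528 | 0.24482 | 0.06588 |
| $k$ | $-$ | $1/4$ | 0.58 | 0.30935 | 0.39472 | 0.24482 | 0.06588 |

We have $z_s^2>0.076>N_+(z)^2$ and $k_s^2>0.065>N_-(k)^2$. Hence $0.9617<1/\alpha_\star<1.0292$, and

$$0.97<\alpha_\star<1.04 .$$

The terms $\mp\frac32z_{ww}^2$ in $N_\pm$ come from the four-cycle. Without them, the second test point with $u=0.78$ would give a constant above $1.12$.

## 6. Conclusions

For uniformly random components of a symmetric third-order tensor, the smallest moment relaxation has a sharp transition at rank $\alpha_\star n^{3/2}$. We do not know a closed form for $\alpha_\star$. The constants for higher levels of the hierarchy and for tensor completion are not addressed here.

# Supplementary Material

## A.1. Proof of Proposition 1

Put $q(x)=\langle Q,x^{\otimes3}\rangle$, so that $q(x_p)=1$. Condition 3 gives

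$$\|x\|^2+\|x\|^4-2q(x)=\|x-Q(x\otimes x)\|^2+(x\otimes x)^TM(x\otimes x).$$

A feasible $L$ maps the left side to $2L(1)-2\sum\lambda_p$. So the true moments are optimal, and every optimal $L$ annihilates both terms on the right.

For such an $L$ we get $y_4\Pi^\perp=0$. By condition 2, $y_4\in\mathcal G$, say $y_4=\sum_p\operatorname{Sym}(x_p^{\otimes3}\otimes u_p)$. Then

$$0=4y_4\Pi^\perp=\sum_p(x_p\otimes x_p)\big(\Pi^\perp(x_p\otimes u_p+u_p\otimes x_p)\big)^T .$$

Condition 1 forces $u_p=\beta_px_p$ for some scalars $\beta_p$. Since $L(\|x-Q(x\otimes x)\|^2)=0$, Cauchy–Schwarz gives $A=Qy_4=\sum\beta_px_p^{\otimes3}$. Thus $\beta_p=\lambda_p$, which determines $L$.

Both terms on the right also vanish at every point $x$ in the support of an optimal measure. The same argument gives $x^{\otimes4}\in\operatorname{span}\{x_p^{\otimes4}\}$. Comparing matrix ranks gives $x=\pm x_p$ for some $p$, and $Q(x\otimes x)=x$ fixes the sign. Linear independence then determines the weights. ∎

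## A.2. Diagrams

From now on $\alpha>0$ is fixed, $r=\lfloor\alpha n^{3/2}\rfloor$, and $x_p=g_p/\|g_p\|$ with independent $g_p\sim N(0,I/n)$.

**Definitions.** A *diagram* is a finite multigraph whose edges may have loose ends. An edge end at a vertex is a *port*, and a loose end is a *slot*. An edge with two slots is a *strand*. A vertex may also carry *roots*, and every vertex has a port or a root. Slots and roots are numbered.

Label each vertex by some $p\in[r]$ and each edge by some $i\in[n]$, with repetitions allowed. Each port then specifies a Gaussian variable $g_p(i)$. The diagram denotes a tensor with one index for each slot and root. Its entry is the Wick product of the port variables, summed over all labellings that agree with the indices.

A *term* is a diagram times a deterministic coefficient $O(n^\gamma)$, with $\gamma\in\frac14\mathbb Z$ specified. A *sum* is a finite sum of terms whose diagrams do not depend on $n$.

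Vertices and edges are called *nodes*, and have weights $3/2$ and $1$ respectively. For a term with total weight $\omega$, with $m$ ports and with $\ell$ slots, put

$$f=\gamma+\frac{\omega-m}2=\gamma+\frac\ell4+\sum_v\frac{3-\deg v}4 .$$

A *split* assigns every port, slot and root to the row side or the column side. A node is *cut* if it is incident with both sides. The weight of the split is the total weight of its cut nodes.

Replacing every port variable by $n^{-1/2}$ times the corresponding basis vector of $\mathbb R^r\otimes\mathbb R^n$ turns a split into a deterministic matrix, its *flattening*. This matrix is block diagonal with constant blocks, indexed by the labels of the cut nodes. With coefficient $n^\gamma$, its norm therefore has exact order $n^{f-\text{weight}/2}$.

Viewing a term as a matrix fixes the sides of its slots and roots. Let $c$ be the least weight of a compatible split, or equivalently of a set of nodes meeting all paths between the two sides. Put $e=f-c/2$. For a term viewed as a vector, $e=f$. For a sum, $e$ and $f$ are the maxima over its terms. A sum is *small* if $e<0$. Unless stated otherwise, a sum with four slots has rows $1,2$ and columns $3,4$.

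**Products.** To multiply two terms, glue the indices that are summed over. Gluing two slots lowers $f$ by $1/2$ unless it closes an edge into a cycle. Wick's formula then gives one term for each partial matching between the ports of the two factors. Each matched pair, called a *contraction*, contributes $1/n$, identifies two vertices and splices two edges. A closed edge is replaced by the factor $n$, and a vertex left with no port or root by the factor $r$.

Let $f_0$ be the exponent of the uncontracted term. Suppose $j$ contractions reduce the number of vertices by $\mu$ through identification, create $\kappa$ closed edges, and empty $\delta$ vertices. Then

$$f=f_0-\frac j2-\frac{3\mu}4+\kappa+\frac{3\delta}4.\tag{6}$$

Contracting the two ends of a glued edge simply *shrinks* that edge, with coefficient one.

**Lemma 1.** *For sums $M,M'$ we have $e(MM')\le e(M)+e(M')$ and $f(MM')\le e(M)+f(M')$. Moreover $\|M\|\le n^{e(M)+o(1)}$, both w.h.p. and in expectation.*

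*Proof.* Fix a term of the product and a split of it. Split the first factor by putting its contracted ports on the column side, and the second by putting them on the row side. All other ports keep their sides. The flattening of the product term is the product of these two flattenings, each tensored with an identity. This proves the first inequality. The second follows by viewing $M'$ as a vector.

For the norm bound, write multiplication by $g_p(i)$ on Gaussian $L^2$ as $(a_{pi}^*+a_{pi})/\sqrt n$, where $a_{pi}$ is the annihilation operator. Multiplication by a term is then a sum over compatible splits. Row ports act by creation and column ports by annihilation, with all creations on the left.

The map $D_l:\psi\mapsto(a_{t_1}\cdots a_{t_l}\psi)_{t_1,\dots,t_l}$ has norm at most $d^{l/2}$ on polynomials of degree at most $d$. The operator of a split is its flattening placed between some $D_{l'}^*$ and some $D_l$. Hence multiplication by $M$ or $M^T$ has norm at most $K=n^{e(M)+o(1)}$ on polynomials of degree $O(\log^2n)$. For $k=\lceil\log^2n\rceil$ this gives

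$$\mathbb E\operatorname{tr}(M^TM)^k\le n^{O(1)}K^{2k}.\tag{7}$$

The inequalities of Markov and Jensen finish the proof. ∎

**Basic diagrams.** Let $\iota=I/\sqrt n$, viewed as a unit vector in $\mathbb R^n\otimes\mathbb R^n$. Let $U$ be the matrix with columns $g_p\otimes g_p-\iota/\sqrt n$. It is one rooted vertex with two slots, so $f(U)=3/4$ and $e(U)=0$.

Let $Q_0$ and $P_0$ be the *stars*: one unrooted vertex with three and four slots, respectively. Both have $f=3/4$. Let $H$ consist of two adjacent vertices, one with slots $1,2$ and the other with slots $3,4$.

Two slots are *tied* if they form a strand or their edges end at the same vertex.

**Lemma 2.** *Take two slots of a term $\Gamma$ that do not together form a strand. Gluing them to $\iota$ gives exponent $f(\Gamma)-1$. Gluing them to $U$ gives:*

1. *the uncontracted term, with exponent $f(\Gamma)-1/4$;*
2. *terms obtained by shrinking glued edges. These have exponent at most $f(\Gamma)-1/2$, with one exception: if the slots are tied at a vertex, shrinking both edges gives $\Gamma$ with these two edges replaced by a root;*
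3. *other terms, with exponent at most $f(\Gamma)-1$. Equality requires one closed edge and two contractions at a single vertex of $\Gamma$.*

*Proof.* Apply (6) with $j\le2$, $\delta=0$, and $\mu\ge1$ when $j\ge1$. The terms in case 3 are those with $\kappa<j$. ∎

Put $P=UU^T+\iota\iota^T$, so that $e(P)=0$. Lemmas 1 and 2 give

$$f(\Gamma P)\le f(\Gamma)-\tfrac14\quad\text{if the two glued slots of }\Gamma\text{ are not tied}.\tag{8}$$

Lemma 2 also shows that $U^TU-I$ and $U^T\iota$ have $e\le-1/4$. Hence $P^2-P$ is small. Moreover, w.h.p. the matrix $[U\ \iota]$ is nearly an isometry onto the range of $\Pi$, and for fixed $m$,

$$\|(I-P)^m-\Pi^\perp\|\le n^{-m/4+o(1)}.\tag{9}$$

The contracted terms of $UU^T$ have $f\le1/2$ and $c=2$. In $Q_0^TQ_0$, the terms with the glued edge shrunk add up to $UU^T$, and all other contracted terms have $f<0$ by (6). Thus

$$UU^T=P_0+\text{small},\qquad Q_0^TQ_0=H+UU^T+(\text{terms with }f<0).\tag{10}$$

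**Negligible terms.** A term with four slots and no roots is *negligible* if it is small in at least one of the views $12|34$, $13|24$, $14|23$. A sum is negligible if each of its terms is. Its quartic form then has, w.h.p., a representing matrix of norm $o(1)$. Each of the following conditions suffices:

- (N1) $f<0$;
- (N2) $f\le1/4$, and some two slots are connected;
- (N3) $f\le3/4$, and two disjoint paths join the slots in pairs;
- (N4) $f\le1/2$, and every slot is connected to another slot.

For (N4), note that if $c\le1$ in one view, then (N3) applies.

**Lemma 3.** *Let $d\in\{1,2\}$, and let $\Gamma$ be a term with $d+2$ slots, no roots and no strands. Glue $d$ of its slots, at distinct vertices, to the star with $d+2$ slots. The product is negligible if $\Gamma$ is connected and $f(\Gamma)\le d/2$, or if $d=1$ and $f(\Gamma)\le0$.*

*Proof.* Every contraction uses a port of the star, so closed edges consist of glued edges only. Suppose they absorb $\sigma$ glued edges, and there are $t$ further contractions. Then $j=\sigma+t$ and $\kappa\le\sigma$. If $j\ge1$, then $\mu\ge\max(\sigma,1)$, and so

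$$f\le f_0-\tfrac14-\tfrac t2+\tfrac{3\delta}4 .$$

Here $\delta\le1$, and $\delta=1$ requires $t\ge2$.

In the first case $f_0\le3/4$. The uncontracted term satisfies (N3), and the other terms with $t=0$ satisfy (N4). If $t\ge1$, then $f\le1/4$. Identifying vertices and deleting the closed edges leaves a connected diagram, and each further splice adds at most one component. So the slots lie in at most $1+t-\delta$ components. If $t-\delta\le2$, then (N2) applies. Otherwise (N1) applies.

In the second case $f_0\le1/4$. Use (N2) when $t=0$ and (N1) when $t\ge1$. ∎

## A.3. A Free Calculus for Cubic Diagrams

For a vertex set $Z$, let $\partial Z$ count the edges with exactly one end in $Z$. Call a diagram *cubic* if it has four slots, no roots, strands or loops, all degrees equal to three, and $\partial Z\ge4$ whenever $|Z|\ge2$. Then $\partial Z\ge3$ for all nonempty $Z$. In particular a cubic diagram is connected, and it has $f=1$.

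A *word* is a cubic diagram other than $H$. A *seam* of a word is a nonempty proper vertex set $Z$ such that putting $Z$ and slots $1,2$ on the row side, and everything else on the column side, cuts exactly two edges. A *letter* is a word with no seam. We write $\Gamma\circ\Gamma'$ for the uncontracted term of $\Gamma\Gamma'$.

**Lemma 4.**

1. *Every compatible split of a word has weight at least $2$, and at least $5/2$ if it cuts a vertex. In particular $e=0$, and neither slots $1,2$ nor slots $3,4$ are tied.*
2. *The words with a seam are exactly the concatenations $\Gamma\circ\Gamma'$ of two words. Such a word has exactly one seam whose left piece is a letter.*
3. *A cubic diagram with seams in two different views is a four-cycle with one slot at each vertex.*

*Proof.* (1) At a cut vertex, moving the minority port to the other side lowers the weight by at least $1/2$. If no vertex and at most one edge is cut, then both sides contain vertices and have $\partial\le3$. The diagram is then $H$.

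(2) A seam $Z$ contains the vertices of slots $1,2$, since otherwise $\partial Z\le2$. Likewise its complement contains those of slots $3,4$. So it divides the word into two cubic diagrams, and neither is $H$, by (1).

Conversely, consider a set $Z_1\cup Z_2$ meeting both factors of $\Gamma\circ\Gamma'$. Its boundary is $\partial Z_1+\partial Z_2-2j$, where $j\le2$ edges join the two parts. If $j=2$, both parts have at least two vertices, by (1). In every case the boundary is at least $4$.

By submodularity of cuts, the intersection of two seams is a seam. So there is a unique minimal seam.

(3) The two seams divide the vertices into four parts, each carrying one slot. The four boundaries add up to at most $4+2\cdot4=12$. Hence each part is a single vertex. Double edges are excluded, so the vertices form a cycle. ∎

**Lemma 5.** *Let $\Gamma,\Gamma'$ be words, and let $\Theta$ be a term of $\Gamma\Gamma'$ that is not small. Then $\Gamma=\Gamma_1\circ\Gamma_2$ and $\Gamma'=\Gamma_2'\circ\Gamma_1'$, where each piece is a word or the identity, and the contracted ports are exactly those of $\Gamma_2$ and $\Gamma_2'$. Moreover, one of the following holds.*

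1. *The contractions give an isomorphism of $\Gamma_2'$ with $\Gamma_2^T$, possibly exchanging the two slots that are not glued. Up to this exchange, $\Theta=(r/n^{3/2})^{v}\,\Gamma_1\circ\Gamma_1'$, where $v$ is the number of vertices of $\Gamma_2$.*
2. *$\Theta$ is a bounded multiple of the uncontracted term of $(\Gamma_1\iota)(\iota^T\Gamma_1')$.*

*Proof.* Fix a compatible split of $\Theta$ whose flattening has nonnegative exponent. Gluing and contraction group the nodes of $\Gamma$ and $\Gamma'$ into classes $\zeta$. Define the *cost* of a class to be $|\zeta|-2$ if it disappears, $|\zeta|-1$ if it survives uncut, and $|\zeta|$ if it is cut. Both words have $\omega-m=2$, so the exponent equals

$$2-\tfrac12\sum_\zeta\operatorname{weight}(\zeta)\operatorname{cost}(\zeta),$$

where a vertex class has weight $3/2$ and an edge class has weight $1$.

Let $R$ consist of slots $1,2$ and the surviving row ports of $\Gamma$. Let $R'$ consist of slots $3,4$ and the surviving column ports of $\Gamma'$. *Mark* the nodes of $\Gamma$ that are cut by separating $R$ from the rest, and do the same in $\Gamma'$ with $R'$. By Lemma 4, the marked weight is at least $2$ in each word.

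The number of marked nodes in a class is at most its cost. This is clear if the class disappears or is cut. Suppose it survives uncut, say on the row side. Then it contains no marked node of $\Gamma'$, and it either contains a node of $\Gamma'$ or is a single unmarked node of $\Gamma$.

Since the exponent is nonnegative, equality holds throughout. Each word has exactly two marked edges and no marked vertex, and every class has cost equal to its number of marked nodes. In particular, every vertex is either untouched and uncut, or is completely contracted with one vertex of the other word.

Let $C$ be the set of surviving column vertices of $\Gamma$, and $C'$ the set of surviving row vertices of $\Gamma'$. Every surviving edge class is a path. Each of the four marked edges has one end in $R\cup R'$, and this is an end of its path. Call it a marked end.

The class of a boundary edge of $C$ or $C'$ has positive cost, so it leads to a marked end. Conversely, a path from a marked end leads either to such a boundary edge or to another marked end. Hence $\partial C+\partial C'\in\{0,2,4\}$.

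Nonempty sets have boundary at least three. So either $C=C'=\emptyset$, or one is empty and the other receives all four paths. In the latter case exactly two of the four paths are cut. Moving the nonempty set to the other side preserves the weight of the split. We may therefore assume $C=C'=\emptyset$.

The marked edges now separate the surviving vertices from the contracted ones, which gives the two factorizations. The marked ends are joined by two paths, each of cost $2$. If these paths run from $R$ to $R'$, they are cut and so have two edges each. All classes meeting $\Gamma_2$ are then pairs, which is an isomorphism. Its coefficient is $n^{-3v}\,n^{3v/2}\,r^v$, as in case 1. Otherwise one path joins the two ends in $R$, and the other joins the two in $R'$. Then nothing is cut and $f(\Theta)=0$, which is case 2. ∎

Call $F$ a *finite-rank correction* if it is a linear combination, with bounded coefficients, of matrices $(\Gamma\iota)(\Gamma'\iota)^T$, where $\Gamma,\Gamma'$ are words or the identity. Let $\mathcal I$ consist of all sums of a small matrix and a finite-rank correction.

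The vector $\Gamma\iota$ is a connected term with $f=0$. Separating a nonempty set of its ports from the rest has weight at least one. The factorization in Lemma 1 therefore shows that all contracted terms of $(\Gamma\iota)(\Gamma'\iota)^T$ have $f<0$. Two facts follow: the terms in case 2 of Lemma 5 lie in $\mathcal I$, and

$$\text{finite-rank corrections are small in both views }13|24\text{ and }14|23.\tag{11}$$

By Lemma 5, and because $f(\iota^T\Gamma\iota)=-1$ for a word $\Gamma$, the space $\mathcal I$ is closed under multiplication by words on either side.

For combinations of cubic diagrams with constant coefficients, define

$$\langle Y,Y'\rangle=\lim 2n^{-2}\,\mathbb E\operatorname{tr}(Y^TY'),\qquad\|Y\|_2^2=\langle Y,Y\rangle.$$

Only complete contractions contribute. The largest are those in which every node class is a pair, that is, the isomorphisms. Each isomorphism of diagrams with $v$ vertices contributes $2\alpha^v$. Thus nonisomorphic diagrams are orthogonal, and permuting slots is an isometry.

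Call a fourth-order tensor *invariant* if it is unchanged by $1\leftrightarrow2$, by $3\leftrightarrow4$, and by transposition. For invariant $Y$, let $Y^\times$ be the sum of its images under $2\leftrightarrow3$ and $2\leftrightarrow4$, so that $Y+Y^\times=3\operatorname{Sym}Y$.

Let $\mathcal H$ be the space of invariant combinations of letters. It contains

$$W=H^\times/(2\alpha),\qquad\text{with}\quad\|W\|_2=1,\quad\operatorname{Sym}(\alpha W)=\operatorname{Sym}H.$$

Define a linear map $\Lambda$ on $\mathcal A(\mathcal H)$ by $\Lambda(1)=I_{\rm sym}$ and $\Lambda(X_1\otimes\cdots\otimes X_k)=X_1\circ\cdots\circ X_k$.

**Lemma 6.**

1. *$\Lambda(\psi^*\varphi)-\Lambda(\psi)^T\Lambda(\varphi)\in\mathcal I$, and $\Lambda$ preserves inner products.*
2. *Let $J_0=I-\iota\iota^T$. For fixed $X\in\mathcal H$, w.h.p. $\|J_0XJ_0\|\le2\|X\|_2+o(1)$.*

*Proof.* (1) Apply Lemma 5 to the product of $X\in\mathcal H$ with $X_1\circ\cdots\circ X_k$. Modulo $\mathcal I$, either nothing is contracted, or all of $X$ is contracted by an isomorphism with $X_1$, by Lemma 4(2). These isomorphisms add up to $\langle X,X_1\rangle I_{\rm sym}$, up to a small error from rounding $r$. This is rule (4), and induction gives the first claim. For the second, take expected traces. Words have mean zero, and elements of $\mathcal I$ have expected trace $o(n^2)$.

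(2) Expand multiplication by $X$ over splits, as in Lemma 1, on polynomials of degree $O(\log^2n)$. Letters have no seams, so every split with ports on both sides has weight at least $5/2$. Thus $X=T+T^*+o(1)$, where $T$ contains only creation operators.

By the commutation relations, $T^*T$ has one term for each term of the product $X\cdot X$. Each carries a single split: surviving ports of the first factor are columns, and those of the second are rows. For the uncontracted term this split has weight $6$. By Lemma 5, the only other terms that are not small are complete contractions. Therefore

$$T^*T=\|X\|_2^2\,I_{\rm sym}+O(1)\,\iota\iota^T+o(1).$$

So multiplication by $J_0XJ_0$ has norm at most $2\|X\|_2+o(1)$ on these polynomials. Now use (7). ∎

## A.4. From the Limit Program to Matrices

Call $z\in\mathcal A(\mathbb R^2)$ *admissible for the sign $\pm$* if $z_s>N_\pm(z)$ and $z-\epsilon$ is a sum of squares for some $\epsilon>0$.

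**Lemma 7.** *If $0<a<1/\alpha_\star$, there is a $z$ admissible for $+$ with $z_0=1$ and $z_w=a$. If $b>1/\alpha_\star$, there is a $k$ admissible for $-$ with $k_0=b$ and $k_w=-1$.*

*Proof.* The point $1+s/2\in\mathcal C$ satisfies the cone constraint $z_s\ge N_+(z)$ strictly. The Lagrange multiplier theorem therefore gives a scalar $\nu$ and a self-adjoint $y$ of degree at least two, with $\nu\ge N_-(y)$, such that

$$z_w+\nu z_s+\langle y,z'\rangle\le z_0/\alpha_\star\qquad(z\in\mathcal C).$$

By self-duality, $1/\alpha_\star-w-\nu s-y\in\mathcal C$. Replacing $s$ by $-s$ gives $k\in\mathcal C$ with $k_0=1/\alpha_\star$, $k_w=-1$ and $k_s\ge N_-(k)$.

Start from this $k$, or from a nearly optimal point of (5). Add a small multiple of $1+s/2$ to make the inequality strict, and approximate by a sum of squares. Adding a positive constant and rescaling gives the prescribed coefficients. ∎

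**Lemma 8.** *Let $z$ be admissible for the sign $\pm$. There are an invariant combination $\Delta$ of words, an invariant finite-rank correction $F$, and $\epsilon'>0$ such that w.h.p.*

$$z_0I_{\rm sym}+z_wW+\Delta-F\succeq\epsilon'I_{\rm sym}.$$

*For the sign $+$, the tensor $\Delta$ is fully symmetric. For the sign $-$, it satisfies $\operatorname{Sym}\Delta=0$.*

*Proof.* **Step 1: imposing the symmetry.** Let $\Box_1,\Box_2,\Box_3$ be the four-cycles with slots in cyclic order $1243$, $1234$ and $1324$. The first two have seams, and $\Box_3$ is an invariant letter. We have $\|\Box_i\|_2^2=2\alpha^4$ and $W\circ W=(\Box_1+\Box_2)/(2\alpha^2)$.

Let $Y$ be an invariant combination of words with seams. Write $Y=Y_1+b\,W\circ W$, where $Y_1$ contains no four-cycle diagram $\Box_i$ and $b=\langle Y,W\circ W\rangle$. Put

$$J_+Y=Y_1^\times+\frac b{2\alpha^2}\Box_3,\qquad J_-Y=-\frac12Y_1^\times-\frac b{\alpha^2}\Box_3 .$$

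Then $Y+J_+Y$ is fully symmetric, and $\operatorname{Sym}(Y+J_-Y)=0$.

By Lemma 4(3), the two images that make up $Y_1^\times$ have no diagram in common. They consist of letters with at least four vertices, none equal to $\Box_3$. Hence $J_\pm Y\in\mathcal H$ is orthogonal to $W$, and

$$\|J_+Y\|_2^2=2\|Y\|_2^2-\tfrac32b^2,\qquad\|J_-Y\|_2^2=\tfrac12\|Y\|_2^2+\tfrac32b^2.\tag{12}$$

**Step 2: substitution preserves positivity.** Let $S\in\mathcal H$ satisfy $S\perp W$ and $\|S\|_2\le1$. Define $z[S]\in\mathcal A(\mathcal H)$ by substituting $W,S$ for $w,s$ in each tensor. We claim that $z[S]-\epsilon$ is a sum of squares.

Adjoin to $\mathcal H$ a unit vector $S^\perp$ orthogonal to it, and put $\tilde S=S+(1-\|S\|_2^2)^{1/2}S^\perp$. Substituting the orthonormal pair $W,\tilde S$ is an algebra homomorphism. So $z[\tilde S]-\epsilon$ is a sum of squares $\psi^*\psi$. Also $z[S]=E_0z[\tilde S]$, where $E_0$ deletes all tensors containing $S^\perp$.

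Write $\psi=\sum_ja_jb_j$, where $b_j\in\mathcal A(\mathcal H)$ and the $a_j$ are distinct tensor monomials in an orthonormal basis, each empty or ending in $S^\perp$. By (4), $E_0$ commutes with multiplication by $\mathcal A(\mathcal H)$ on either side, and $E_0(a_j^*a_l)=\delta_{jl}$. Hence $E_0(\psi^*\psi)=\sum_jb_j^*b_j$, which proves the claim.

**Step 3: iteration.** Put $S_0=0$ and $S_{t+1}=J_\pm\Lambda(z'[S_t])/z_s$. By (12) and Lemma 6(1),

$$\langle S_{t+1},S_{u+1}\rangle=h(\langle S_t,S_u\rangle),$$

where $h$ is a polynomial with nonnegative coefficients and $h(1)=N_\pm(z)^2/z_s^2<1$. Its $j$th coefficient comes from the tensors in $z'$ with exactly $j$ factors $s$.

Thus $\rho_t=\|S_t\|_2^2$ satisfies $\rho_{t+1}=h(\rho_t)$ and is nondecreasing in $[0,1]$. By induction $\langle S_{t+1},S_t\rangle=\rho_t$. It follows that

$$\|S_{t+1}-S_t\|_2^2=\rho_{t+1}-\rho_t\to0.$$

Fix $t$, independently of $n$, so that $D=z_s(S_{t+1}-S_t)$ has $\|D\|_2\le\epsilon/5$. Put $\Delta=\Lambda(z'[S_t])+z_sS_{t+1}$, which has the required symmetry by Step 1. By Step 2 and Lemma 6(1),

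$$z_0I_{\rm sym}+z_wW+\Delta=\Lambda(z[S_t])+D\equiv\epsilon I_{\rm sym}+\sum_j\Lambda(b_j)^T\Lambda(b_j)+J_0DJ_0\pmod{\mathcal I}.$$

Both sides are invariant, so the error can be averaged to make its two parts invariant. Let $F$ be its finite-rank part. Lemmas 1 and 6(2) give the result with $\epsilon'=\epsilon/2$. ∎

## A.5. Dual Certificate: Exact Interpolation

**Lemma 9.** *There is a sum $Q_1$ such that $Q_1^TQ_1-Q_0^TQ_0$ is negligible and, w.h.p., some symmetric tensor $Q$ with $\|Q-Q_1\|_F\le n^{-6}$ satisfies $Q(x_p\otimes x_p)=x_p$ for all $p$.*

*Proof.* Let $\mathcal E(T)=(T(g_p\otimes g_p))_{p\le r}$. We must solve $\mathcal E(Q)=(\|g_p\|g_p)_p$.

**Construction.** Let $B$ be a term with a distinguished root and a distinguished slot. Form $B^+$ by replacing the root with two edges ending in new slots, so that $f(B^+)=f(B)$. Write $g_p\otimes g_p$ as a column of $U$ plus $\iota/\sqrt n$. Lemma 2 gives

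$$\mathcal E(\operatorname{Sym}B^+)=\theta B+(\text{terms with }f\le f(B)-\tfrac14).$$

Here $\theta=1$ if the slot of $B$ is attached to the root vertex, and $\theta=1/3$ otherwise. The terms coming from $\iota/\sqrt n$ have an isolated root and exponent $f(B)-3/4$. So if $B$ is connected, every remainder term is connected or has $f\le f(B)-3/4$.

Use $\theta^{-1}\operatorname{Sym}B^+$ as an approximate solution, and repeat on the remainder terms. After finitely many rounds the error is below any prescribed power of $n$.

The procedure also works when $B$ has further, passive, slots and roots. Apply it to the identity of $\mathbb R^r\otimes\mathbb R^n$, which has $f=5/4$. W.h.p. this gives a linear map $\mathcal T$ into symmetric tensors with $\|\mathcal T\|\le n^2$ and $\|\mathcal E\mathcal T-I\|\le1/2$. So $\mathcal E$ has a right inverse of norm at most $2n^2$.

The matrix $\Xi=\operatorname{diag}(\|g_p\|^2-1)$ is a single term with $e=-1/2$. Truncate the Taylor series of $(I+\Xi)^{1/2}$ at a high fixed order. This approximates the target by $(g_p)_p$, plus connected terms with $f\le1/4$, plus terms with $f<0$. The term $B=(g_p)_p$ has $f=3/4$ and $B^+=Q_0$.

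The procedure therefore gives $Q_1=Q_0+Q'$, and the right inverse corrects $Q_1$ to an exact $Q$ within distance $n^{-6}$. Every term of $Q'$ has two slots at a common vertex and no strand. It is either connected with $f\le1/2$, or has $f\le0$.

**Negligibility.** Lemma 3 covers $Q_0^TQ'$ and its transpose. It remains to consider a term $\Theta$ of $\Gamma^T\Gamma'$, where $\Gamma,\Gamma'$ are terms of $Q'$.

Both factors have $e\le0$ in every view that puts one slot against the others. By Lemma 1 the same holds for $\Theta$, and $f(\Theta)\le1/2$. If every slot of $\Theta$ is connected to another, then (N4) applies. Otherwise one of these views has $c=0$, so $f(\Theta)\le0$. By (N1) and (N2), the only case left is $f(\Theta)=0$ with the four slots in four different components. We show that it cannot occur.

For $i=1,2$, let $R_i$ consist of slot $i$ and the surviving ports of $\Gamma$ in its component. Let $R_3$ consist of the other ports of $\Gamma$ and its glued slot. Split $\Theta$ by taking as rows the component of slot $1$, of slot $2$, or of both. Each of these flattenings has exponent zero. By the factorization in Lemma 1, separating any one $R_i$ from the rest of $\Gamma$ has weight at most $2f(\Gamma)\le1$.

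So no vertex is cut, and every cut edge is counted in exactly two of the three weights. One weight must then be zero. Thus $\Gamma$ is disconnected, so $f(\Gamma)\le0$, and all three weights are zero. This is impossible, because two slots of $\Gamma$ share a vertex. ∎

## A.6. SOS Dual Certificate

We first build a certificate up to negligible terms, and then remove the error. Write $P_m=(I-P)^m$ for $m\ge1$.

**Lemma 10.** *Let $\beta>\alpha/\alpha_\star$. There are $\epsilon>0$ and an invariant sum $K$, with $e(K)\le0$ and $K\succeq\epsilon I_{\rm sym}$ w.h.p., such that for every fixed $m\ge1$ the tensor*

$$\operatorname{Sym}\big(\beta I_{\rm sym}-Q_0^TQ_0-P_mKP_m-(\beta-1)P\big)$$

*is negligible.*

*Proof.* Apply Lemma 7 with $b=\beta/\alpha$, and then Lemma 8 to $\alpha k$. This gives $K=\beta I_{\rm sym}-\alpha W+\Delta-F$ with $\operatorname{Sym}\Delta=0$. Since $P^2-P$ is small, so is $P_m-P_1$, and it suffices to treat $m=1$.

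Let $\Gamma$ be a word. By (10), $\Gamma P=\Gamma P_0+\Gamma\iota\iota^T+\text{small}$. This is negligible by Lemma 3 and (11). The same holds for $P\Gamma$.

Next we show that $P\Gamma P$ is small. By Lemma 2, $U^T\Gamma\iota$, $\iota^T\Gamma U$ and $\iota^T\Gamma\iota$ have $f<0$. For $U^T\Gamma U$, first consider the contracted terms of $\Gamma U$.

- The terms with shrunk edges have $f\le1/2$. No single edge separates their slots from the root, by Lemma 4(1). So they are small.
- The others have $f<0$, except when both contractions occur at one vertex $v$ that carries slot $3$ or $4$. Then $f\le0$. The vertices other than $v$ have boundary at most five, so they induce a connected graph, and they carry slot $1$ or $2$. The remaining port of $v$ therefore connects the root to a slot. So $c\ge1$, and the term is small.

Now multiply the uncontracted term of $\Gamma U$ by $U^T$. By Lemma 2, each resulting term has $f<0$, or has $f\le1/2$ and no separating edge. Hence $U^T\Gamma U$ is small.

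We have shown that $P_1\Gamma P_1-\Gamma$ is negligible. The vectors $P_1\iota$ and $P\Gamma\iota$ are small, so $P_1FP_1$ is negligible by (11). Modulo negligible terms, therefore,

$$P_1KP_1+(\beta-1)P\equiv\beta I_{\rm sym}-P-\alpha W+\Delta .$$

Finally use $\operatorname{Sym}(\alpha W)=\operatorname{Sym}H$, equation (10), and the fact that $\iota\iota^T$ is negligible. ∎

**Lemma 11.** *Let $E$ be a negligible sum. W.h.p. every element of $\mathcal G^\perp$ has the form $\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)$, and one can take $\|Y\|=o(1)$ for the elements within Frobenius distance $n^{-4}$ of $\operatorname{Sym}E$.*

*Proof.* Let $\Theta$ be a term with four distinguished slots and possibly some passive ones. We describe a reduction whose remainder has $f\le f(\Theta)-1/4$, and is negligible whenever $\Theta$ is.

**Case 1: three of the four slots are attached to one vertex.** Replace their edges by a root to get a term $u$. Then $\Theta$ is the uncontracted term of $\sum_pg_p^{\otimes3}\otimes u_p$, whose symmetrization lies in $\mathcal G$. The other terms contract the three new ports with each other or with ports of $u$. No edge closes, and emptying the vertex needs $j\ge2$. By (6), the exponent drops by at least $1/4$.

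If $\Theta$ is negligible, then $f(\Theta)\le1/2$, because $c\le3/2$ in all three views. A remainder term satisfies (N2) if $j=1$ or if two new ports are contracted together. Otherwise it satisfies (N1).

**Case 2: no three of the four slots are attached to one vertex.** Choose a view in which neither the row pair nor the column pair is tied. If $\Theta$ is negligible, this view can be chosen so that $\Theta$ is small in it.

To see this, suppose $\Theta$ is small in the view $12|34$ and slots $3,4$ are tied. Both pairs of $13|24$ are then untied. Let $c$ and $c'$ be the minimum weights in these two views. We claim $c'\ge c$. If slots $3,4$ form a strand, then $c=0$. Otherwise $c\le3/2$ and $c'\ge1$. If $c'=1$, the separating edge is that of slot $3$ or $4$, say $4$. Then slot $2$ is not connected to slots $3,4$, and deleting the edge of slot $1$ shows that $c\le1$.

In the chosen view write $\Theta=P_m\Theta P_m+\Theta'$. By (8) and Lemma 1, $f(\Theta')\le f(\Theta)-1/4$, and $\Theta'$ is small if $\Theta$ is.

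**Conclusion.** Apply these reductions repeatedly to an arbitrary sum $E'$, with $m$ a large constant, and use (9). W.h.p. we obtain

$$\operatorname{Sym}E'=\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)+G+O(n^{-4}),\tag{13}$$

with the error measured in Frobenius norm. Here $G$ takes values in $\mathcal G$ and $f(Y)\le f(E')$. If $E'$ is negligible, then $Y$ is small.

First let $E'$ be the identity of $(\mathbb R^n)^{\otimes4}$, which has four passive slots and $f=2$. Restrict (13) to $\mathcal G^\perp$ and project onto $\mathcal G^\perp$. A Neumann series shows that $Y\mapsto\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)$ maps onto $\mathcal G^\perp$, with a right inverse of norm at most $n^3$.

Now let $E'=E$, and let $E^\sharp\in\mathcal G^\perp$ be within $n^{-4}$ of $\operatorname{Sym}E$. Projecting (13) onto $\mathcal G^\perp$ shows that $E^\sharp-\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)$ has norm $O(n^{-4})$. The right inverse removes this difference and changes $Y$ by $O(1/n)$. ∎

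## A.7. Proofs of Theorems 1 and 2

**Proof of Theorem 1, part 1.** Adding components with zero weight, we may assume $r=\lfloor\alpha n^{3/2}\rfloor$. We verify the three conditions of Proposition 1.

Since $[U\ \iota]$ is nearly an isometry, the $x_p\otimes x_p$ are independent and $P\succeq\Pi/2$. W.h.p. we also have $\max_{q\ne p}\langle g_q,x_p\rangle^2=O(\log n/n)$ and $\|\sum_qg_qg_q^T\|=O(\sqrt n)$. For $v\perp x_p$ and $b=x_p\otimes v+v\otimes x_p$, it follows that

$$b^TPb=4\sum_{q\ne p}\langle g_q,x_p\rangle^2\langle g_q,v\rangle^2=o(\|b\|^2),$$

uniformly in $p$ and $v$. This gives condition 1. Condition 2 is part of Lemma 11.

Take $Q$ from Lemma 9, and take $K$ from Lemma 10 with $\beta=1$. At $x_p$, the gradient of $\|x\|^4-\|Q(x\otimes x)\|^2$ is

$$4x_p-4Q\big(x_p\otimes Q(x_p\otimes x_p)\big)=0.$$

Hence $\operatorname{Sym}(I_{\rm sym}-Q^TQ-\Pi^\perp K\Pi^\perp)$ lies in $\mathcal G^\perp$. By Lemmas 9 and 10, and by (9) with $m$ large, it is within $n^{-4}$ of the symmetrization of a negligible sum. By Lemma 11 it equals $\operatorname{Sym}(\Pi^\perp Y\Pi^\perp)$ with $\|Y\|=o(1)$. Averaging makes $Y$ invariant. Then $M=\Pi^\perp(K+Y)\Pi^\perp$ satisfies condition 3. ∎

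**Proof of Theorem 2.** We first replace $A$ by $Q_0$. We have

$$\sum_pg_p^{\otimes3}-Q_0=\frac3n\operatorname{Sym}\Big(I\otimes\sum_pg_p\Big),$$

which has nuclear norm $O(\|\sum_pg_p\|)$ by polarization. W.h.p. this is $O(\sqrt r)$, and $\max_p|\|g_p\|-1|=o(1)$. So $\|A-Q_0\|_*=o(r)$, and $\|A\|_{2,*}=\|Q_0\|_{2,*}+o(r)$.

*Lower bound.* Let $\beta>\max(1,\alpha/\alpha_\star)$, and let $L$ be feasible for (2) with data $Q_0$. The matrix $P_1KP_1+(\beta-1)P$ is positive semidefinite, so Lemma 10 gives $L(\|Q_0(x\otimes x)\|^2)\le(\beta+o(1))L(1)$. By Cauchy–Schwarz,

$$\|Q_0\|_F^2=L\big(\langle x,Q_0(x\otimes x)\rangle\big)\le\sqrt{\beta+o(1)}\;L(1).$$

Taking traces in the second identity of (10) gives $\|Q_0\|_F^2=(1+o(1))r$. This proves the lower bound.

*Upper bound.* Clearly $\|A\|_{2,*}\le r$. Let $0<a<1/\alpha_\star$, and take $\Delta$ and $F$ from Lemmas 7 and 8 with the sign $+$. The tensor

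$$y=\Big(I_{\rm sym}+\frac n2\iota\iota^T\Big)+\frac a{2\alpha}(H+H^\times+P_0)+\Delta-(F+F^\times)$$

is fully symmetric, since each of its four summands is.

By (10) and (11), the matrices $H+P_0-Q_0^TQ_0$ and $F^\times$ are small. Both are invariant, so Lemma 8 gives

$$y\succeq\frac a{2\alpha}Q_0^TQ_0 .$$

The partial trace of $y$ is $\sqrt n\,y\iota$, read as an $n\times n$ matrix. The first summand contributes $(1+n/2)I$. The others contribute Frobenius norm at most $n^{1/2+o(1)}$, by Lemmas 1 and 2.

Fix $\eta>0$ and put $y_4=\theta y$ with $\theta=2(1+\eta)\sqrt{\alpha/(an)}$. Since $\theta^2\cdot\frac n2\cdot\frac a{2\alpha}=(1+\eta)^2$, a Schur complement shows that (3) holds with data $Q_0$. The cost is

$$(1+o(1))\frac{\theta n^2}2=(1+\eta+o(1))\frac r{\sqrt{\alpha a}}.$$

Let $\eta\to0$ and $a\to1/\alpha_\star$.

*The nuclear norm.* Chebyshev's inequality gives $\|A\|_F^2=(1+o(1))r$. Also $\|A\|_F^2\le\|A\|_*\max_{\|x\|=1}\sum_p\langle x_p,x\rangle^3$. It therefore suffices to show that this maximum is at most $1+o(1)$.

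By the Gaussian singular value bound and a union bound, w.h.p. any $\lceil2n^{4/5}\rceil$ of the $x_p$ form a matrix of norm $1+o(1)$. Hence, for every unit $x$, fewer than $2n^{4/5}$ indices have $|\langle x_p,x\rangle|>n^{-2/5}$, and these indices contribute at most $1+o(1)$.

For fixed $x$, the remaining contributions are independent, centered and bounded by $n^{-6/5}$, with total variance $O(n^{-3/2})$. By Bernstein's inequality, their sum exceeds a fixed $\eta>0$ with probability $\exp(-\Omega(n^{6/5}))$. Take a union bound over an $n^{-2}$-net, which has $\exp(O(n\log n))$ points. The full sum is $3r$-Lipschitz, so the bound extends to the sphere. ∎

**Proof of Theorem 1, part 2.** Let $r'=\lfloor\alpha n^{3/2}\rfloor$ and $A'=\sum_{p\le r'}x_p^{\otimes3}$. By Theorem 2, w.h.p. $\|A'\|_{2,*}<r'$. For arbitrary positive weights with minimum $\lambda$, the triangle inequality gives

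$$\|A\|_{2,*}\le\lambda\|A'\|_{2,*}+\sum_p\lambda_p-\lambda r'<\sum_p\lambda_p .$$

∎
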